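\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}
\title{Contractive Terminal Sets Can Destabilise Finite Horizon MPC at Every Horizon above One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen (2020) states that model predictive control (MPC) without terminal weight is stabilised at any horizon by a contractive terminal constraint (CMPC), provided that the optimal one-step value function (OSVF) is a control Lyapunov function (CLF). We show that this criterion does not extend beyond horizon one. We construct a smooth three-state plant, with box constraints and quadratic cost, whose OSVF is a local CLF. Unmodified MPC is exponentially stable at every horizon, yet at every horizon $N\ge2$ CMPC fails to converge from every feasible initial state outside one line. We then identify a missing hypothesis. Suppose that OSVF has quadratic bounds and quadratic decrease, and that decreasing it from level $r$ costs at most $\omega(r)$. CMPC is asymptotically stable if $\int_0^1\omega(r)\,dr/r$ is finite. For every $N\ge2$ and every modulus $\omega(r)\ge\sqrt r$ with divergent integral, convergence fails for some linear plant with a compact nonconvex input set. Finally, for an unconstrained linear quadratic family with fixed CLF constants and a small actuator gain $\varepsilon$, the overshoot of CMPC has exact order $1/\varepsilon$ at each $N\ge2$, while that of unmodified MPC stays bounded.
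\end{abstract}

\section{Introduction}

Model predictive control (MPC) without terminal weight selects its input by minimising
\begin{equation}\label{eq:J}
J=\sum_{i=0}^{N-1}l(x_{i+1},u_i),
\end{equation}
where $x_0$ is the measured state, $x_1,\ldots,x_N$ are the predicted states and $N$ is the horizon. The closed loop may be unstable when $N$ is small. The established remedies are a terminal weight with a terminal set \citep{Mayne}, or a sufficiently long horizon \citep{Grimm05,Grune}.

\citet{Chen} proposed a remedy that changes neither the cost nor the horizon. Let $m(x)$ be the least cost of one step from $x$, called the optimal one-step value function (OSVF). The algorithm, CMPC, confines $x_N$ to a sublevel set of $m$ that shrinks after each optimisation. Theorem~1 of that paper asserts recursive feasibility and asymptotic stability, for every $N$, whenever $m$ is a control Lyapunov function (CLF). \citet{ChenYan} develop the approach for stage costs rotated by a terminal cost. The criterion is attractive because it asks only that $m$ can be decreased, and says nothing about what the decrease costs.

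This paper examines how far such a criterion can go. There are three findings.
\begin{enumerate}
\item The guarantee stops at $N=1$. For one smooth plant that meets the criterion, unmodified MPC is exponentially stable at all horizons, whereas CMPC is neither stable nor attractive at any $N\ge2$ (Theorem~\ref{thm:main}). Thus the stability assertion in Theorem~1 of \citet{Chen} is false as stated.
\item For an OSVF with quadratic bounds and decrease, an integral condition on the cost $\omega$ of the decrease restores stability (Theorem~\ref{thm:suff}). Among moduli $\omega(r)\ge\sqrt r$, and with general compact input sets, this condition is also necessary for a guarantee of convergence (Theorem~\ref{thm:nec}).
\item Linear quadratic problems that pass the matrix inequality test of \citet{Chen} satisfy the integral condition. Even there, the CLF constants give no bound on the overshoot when $N\ge2$ (Theorem~\ref{thm:LQ}).
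\end{enumerate}

The closest negative results known to us concern other effects. \citet{Grimm04} give nominally stable MPC schemes with no robustness, and \citet{Muller} give a plant on which MPC with quadratic cost and no terminal conditions fails at every horizon. In our example the failure is nominal, and it is caused by the constraint added for stability. Contractive terminal sets appear in \citet{Limon}, and a bound inherited from the previous terminal prediction appears in \citet{Fagiano}. Both schemes have further terminal ingredients and are not affected by our results. \citet{Kordabad} characterise descent of the optimal cost for a fixed terminal set. Here the set moves, and the optimal cost need not descend.

The need for small controls near the origin is familiar from \citet{Artstein} and \citet{Sontag}, and summability of control costs is discussed by \citet{Fiedler}. Our sufficiency proof is the usual shifting argument with a summable error. The contribution lies in the counterexamples and lower bounds.

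Section~\ref{sec:setting} recalls CMPC, and Section~\ref{sec:unstable} gives the main counterexample. The integral condition is studied in Section~\ref{sec:cost} and the linear quadratic case in Section~\ref{sec:LQ}. Section~\ref{sec:end} concludes.

\section{Finite horizon MPC with contractive terminal sets}\label{sec:setting}

The plant is $x^+=f(x,u)$, with closed constraint sets $\mathcal X$ and $\mathcal U$ containing the origin. Norms are Euclidean. Closed-loop states are written $x(k)$, and subscripts denote predictions. A \emph{plan} is a sequence of $N$ inputs respecting both constraints. Define
\[
m(x)=\min_{u\in\mathcal U}l(f(x,u),u),\qquad
\Omega(\alpha)=\{x\in\mathcal X:m(x)\le\alpha\}.
\]
\begin{itemize}
\item[A1:] $f$ and $l\ge0$ are continuously differentiable and vanish at $(0,0)$. All feasible minimisation problems below attain their minima.
\item[A2:] There are $c_1,c_2,\alpha_0>0$ and $0<\delta_0<c_2$ such that $c_1|x|^2\le m(x)\le c_2|x|^2$ on $\mathcal X$, and each $x\in\Omega(\alpha_0)$ has an input $\kappa(x)\in\mathcal U$ with
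\[
f(x,\kappa(x))\in\mathcal X,\qquad m(f(x,\kappa(x)))\le m(x)-\delta_0|x|^2 .
\]
\end{itemize}
Assumption A2 is the CLF condition of \citet{Chen} with quadratic comparison functions. A counterexample under A2 is therefore a counterexample under the original condition.

\medskip\noindent\textbf{CMPC} \citep{Chen}
\begin{description}
\item[Step 1] Fix $\delta\in(0,\delta_0]$ and put $\alpha(0)=\alpha_0$. If $x(0)\in\Omega(\alpha_0)$, the level $\alpha(0)$ may instead be any number in $[m(x(0))-\delta_0|x(0)|^2,\alpha_0]$.
\item[Step 2] Minimise \eqref{eq:J} over the plans from $x_0=x(k)$ with $x_N\in\Omega(\alpha(k))$.
\item[Step 3] Apply $u_0$. Choose $s\in\{1,N\}$ with the smaller $m(x_s)$, and put
\[
\mu_k=m(x_s),\qquad \alpha(k+1)=\mu_k-\delta|x_s|^2 .
\]
Increase $k$ and return to Step 2.
\end{description}
A \emph{run} is any resulting trajectory from a feasible initial state, with ties broken arbitrarily. \emph{Unmodified MPC} omits the terminal constraint.

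\begin{rem}
The definition of OSVF in \citet{Chen} also confines the successor to a compact set, a restriction dropped in the calculations there. All our examples have $l=|x^+|^2+|u|^2$. Confining the successor to a fixed neighbourhood of the origin would therefore leave $m$ unchanged near the origin.
\end{rem}

The feasibility argument of \citet{Chen} is valid under A2. We recall it because its candidate plans are needed later.

\begin{lem}\label{lem:feas}
Under A1--A2, CMPC is recursively feasible and
$\mu_{k+1}\le\alpha(k+1)\le\rho\mu_k$, where $\rho=1-\delta/c_2$. If $N=1$, every run converges exponentially.
\end{lem}
\begin{proof}
If $s=N$, delete the first input of the optimal plan and append $\kappa(x_N)$. If $s=1$, apply $\kappa$ for $N$ steps from $x_1$. Either plan ends in $\Omega(\alpha(k+1))$. The inequalities follow from the terminal constraint and $|x_s|^2\ge\mu_k/c_2$. For $N=1$ we have $\mu_k=m(x(k+1))$.
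\end{proof}

\section{Instability of CMPC beyond a one-step horizon}\label{sec:unstable}

\subsection{A stable MPC that is destabilised by CMPC}

Let $x=(y,z)\in\mathbb R^2\times\mathbb R$ and $u=(v,w)\in\mathbb R^2$. The plant is
\begin{equation}\label{eq:plant}
y^+=g(v)Fy,\qquad z^+=h(v)z+v+w,\qquad
F=\begin{bmatrix}1/4&3/2\\-1/6&0\end{bmatrix}.
\end{equation}
Here $g:\mathbb R\to[\frac14,1]$ and $h:\mathbb R\to[0,\frac14]$ are any $C^\infty$ functions with
\[
g(v)=1\ \ (v\le1),\quad g(\tfrac32)=\tfrac14,\qquad
h(v)=\tfrac14\ \ (v\le\tfrac12),\quad h(v)=0\ \ (v\ge1).
\]
The cost and constraints are
\begin{equation}\label{eq:data}
l=|x^+|^2+|u|^2,\quad
\mathcal U=[-\tfrac32,\tfrac32]\times[-2,2],\quad
\mathcal X=\{|z|\le6\}.
\end{equation}
Every admissible input maps $\mathcal X$ into $\{|z|\le5\}$, so the state constraint never binds. The input $v$ damps $y$ once it passes a dead zone. It also disturbs $z$, and $w$ can cancel this disturbance.

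\begin{thm}[Destabilisation]\label{thm:main}
The problem \eqref{eq:plant}--\eqref{eq:data} satisfies A1--A2, and the following hold.
\begin{enumerate}
\item Unmodified MPC is exponentially stable on $\mathcal X$ for every $N\ge1$.
\item Let $\alpha_0,\delta_0$ be any constants valid in A2. For every $N\ge2$ and $\delta\in(0,\delta_0]$, every run of CMPC with $y(0)\ne0$ has
\[
z(k)\ge\tfrac14\quad\text{for infinitely many }k .
\]
\end{enumerate}
The feasible states include a neighbourhood of the origin. Hence, for $N\ge2$, the origin is neither stable nor attractive under CMPC.
\end{thm}

\begin{rem}
The free motion of $y$ decays, but not monotonically. Step~3 records each dip of the terminal prediction and forbids the following rise. Preventing that rise needs $v>1$, however small the state is. When $N=1$, the terminal constraint forces $w$ to cancel the effect on $z$ at once. When $N\ge2$, it is cheaper to let $z$ leave the origin and return before the horizon ends.
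\end{rem}

\begin{rem}
The proof in \citet{Chen} passes to the terminal equality constraint $x_N=0$, for which extending a plan costs nothing. Here $\alpha(k)$ tends to zero without reaching it, since $y_N\ne0$ in every plan. Also, the upper bound in Lemma~1 of that paper uses one-step optimal inputs, which need not meet the terminal constraint.
\end{rem}

\subsection{Instability proof}

\begin{lem}\label{lem:F}
We have $\|F\|\le2$, $|Fy|\ge|y|/8$, and $\|F^j\|\le3/4$ for $j\ge2$. The matrix $2F$ is similar to a rotation. For each $y\ne0$, the inequality $|F^{j+1}y|^2>2|F^jy|^2$ holds for infinitely many $j$.
\end{lem}
\begin{proof}
The Frobenius norm of $F$ is below $2$ and $\det F=1/4$, which gives the first two bounds. The third follows by induction from $F^{j+2}=(F^{j+1}-F^j)/4$.

The eigenvalues are $\frac12e^{\pm i\vartheta}$ with $2\cos\vartheta=1/2$. Since $1/2$ is not an algebraic integer, $\vartheta/\pi$ is irrational. Each nonzero orbit therefore visits every nonempty open cone infinitely often. The cone $\{|Fy|^2>2|y|^2\}$ is open and contains $e_2$.
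\end{proof}

\begin{lem}\label{lem:m}
Put $M(x)=|Fy|^2+z^2/48$. For $\alpha\le1/400$ we have $\Omega(\alpha)=\{M\le\alpha\}$, and on this set $m=M$ and $|z|<2/5$. Assumption A2 holds with $\alpha_0=1/400$ and $\delta_0=1/100$.
\end{lem}
\begin{proof}
For $|v|\le1/2$ the stage cost is $|Fy|^2+(z/4+v+w)^2+v^2+w^2$. Its minimum is $M(x)$, attained at the admissible input $v=w=-z/12$. Inputs with $|v|>1/2$ cost more than $1/4$. Hence $\min\{M,1/4\}\le m\le M$ on $\mathcal X$, which proves the claims about $\Omega(\alpha)$.

On $\mathcal X$ we also have $m\ge z^2/144$ and $m\ge|Fy|^2/16$, so $m$ has quadratic bounds. The input $(3/2,-3/2)$ gives $x^+=(Fy/4,0)$. On $\Omega(1/400)$ this yields $m(x^+)\le m(x)/4$, while $m(x)\ge|x|^2/64$.
\end{proof}

The next lemma shows that an optimal plan does not fully cancel a large first input.

\begin{lem}\label{lem:kick}
Take the data \eqref{eq:data} and any plant in which $y^+$ depends only on $(y,v)$ and $z^+=h(v)z+v+w$, with $0\le h\le1/4$. Let $N\ge2$. Suppose that a plan minimises $J$ among the plans with the same initial and terminal states, and that $z_N\ge-2/5$. If $h(v_0)z_0+v_0\ge1$, then $z_1\ge1/4$.
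\end{lem}
\begin{proof}
Suppose that $z_1<1/4$. Then
\begin{equation}\label{eq:chain}
z_i<\tfrac14,\qquad w_{i-1}<-\tfrac34
\end{equation}
holds for $i=1$. Assume \eqref{eq:chain} for some $i\le N-1$. Replacing $(w_{i-1},w_i)$ by $(w_{i-1}+t,\,w_i-h(v_i)t)$ raises $z_i$ by $t$ and changes no other state. The derivative of $J$ at $t=0$ is
\[
2\big(z_i+w_{i-1}-h(v_i)w_i\big)<2\big(\tfrac14-\tfrac34+\tfrac12\big)=0 .
\]
The change must be inadmissible for small $t>0$, which forces $w_i=-2$. Then $z_{i+1}\le\frac1{16}+\frac32-2=-\frac7{16}$, and \eqref{eq:chain} holds at $i+1$. By induction $z_N\le-7/16<-2/5$, a contradiction.
\end{proof}

A large input in a plan would be harmless if it were always postponed. We now rule this out.

\begin{lem}\label{lem:first}
For \eqref{eq:plant}--\eqref{eq:data}, let $N\ge2$ and suppose that Step~2 is feasible at $(y,z)$ with level $\alpha\le1/400$. If $Y:=|F^{N+1}y|^2>\alpha$, every optimal plan has $z_1\ge1/4$.
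\end{lem}
\begin{proof}
Write $\theta_i=\prod_{t<i}g(v_t)$, so that $y_i=\theta_iF^iy$ and
\begin{equation}\label{eq:split}
J=G+\sum_{i=1}^N\theta_i^2|F^iy|^2,\qquad
G=\sum_{i=0}^{N-1}(z_{i+1}^2+v_i^2+w_i^2).
\end{equation}
The terminal constraint gives $\theta_N^2Y+z_N^2/48\le\alpha<Y$, and hence
\begin{equation}\label{eq:slack}
z_N^2/48<(1-\theta_N^2)Y .
\end{equation}
In particular $\theta_N<1$, so there is a first index $j$ with $v_j>1$.

Suppose that $j\ge1$. Delete the input $u_{j-1}$, move the later inputs one step earlier, and append $v=w=-z_N/12$. As $h(v_j)=0$, the new $z$-sequence is
\[
z_1,\ldots,z_{j-1},\ z_{j+1},\ldots,z_N,\ z_N/12 .
\]
Thus $G$ increases by at most $z_N^2/48$. The new products are $\theta_i'=\theta_{i+1}$ for $1\le i<N$, and $\theta_N'=\theta_N$. The new terminal state is $(y_N,z_N/12)$, which is feasible.

By Lemma~\ref{lem:F}, $|F^iy|^2\ge Y$ for $i\le N-1$. Since $\theta_1=1$, the cost of $y$ in \eqref{eq:split} falls by
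\[
\sum_{i=1}^{N-1}(\theta_i^2-\theta_{i+1}^2)|F^iy|^2\ge(1-\theta_N^2)Y .
\]
By \eqref{eq:slack} the new plan is strictly cheaper, a contradiction. Hence $v_0>1$ and $h(v_0)=0$, and Lemma~\ref{lem:kick} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A1 is clear, and A2 is Lemma~\ref{lem:m}. Put $C=\sum_{i\ge1}\|F^i\|^2<\infty$.

\emph{Item 1.} Under any inputs, $|y(k)|\le|F^ky(0)|$. Comparison with the zero plan gives
\[
z(k+1)^2\le C|y(k)|^2+z(k)^2/15 .
\]
These two bounds imply exponential stability, with constants independent of $N$.

\emph{Item 2.} By Lemma~\ref{lem:feas}, $\alpha(k)\le1/400$ for large $k$. Also $y(k)\ne0$ for all $k$. Put $Y_k=|F^{N+1}y(k)|^2$. By Lemma~\ref{lem:first}, it suffices to show that $Y_k>\alpha(k)$ infinitely often.

Suppose instead that $Y_k\le\alpha(k)$ for all large $k$. The plan with $w_0=-z(k)/4$ and all other inputs zero is then feasible. Comparing with it, the optimal plan satisfies
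\[
z(k+1)^2\le G\le z(k)^2/16+C|y(k)|^2 .
\]
As $y(k)\to0$, we obtain $z(k)\to0$ and $G\to0$. For large $k$, therefore, all planned $v_i$ are below $1$ and all $\theta_i$ equal $1$. The same comparison now gives $G\le z(k)^2/16$. Consequently
\[
y(k+1)=Fy(k),\qquad |z(k+1)|\le|z(k)|/4,\qquad |z_N|\le|z(k)|/4 .
\]
So the terminal prediction at time $k$ has $z_N^2=O(16^{-k})$, while $Y_k\ge c\,4^{-k}$ for some $c>0$. Step~3 gives
\[
Y_{k+1}\le\alpha(k+1)\le m(x_N)=Y_k+z_N^2/48=(1+o(1))Y_k .
\]
But Lemma~\ref{lem:F} gives $Y_{k+1}>2Y_k$ infinitely often, a contradiction.
\end{proof}

\begin{rem}
Once $\alpha(k)\le1/400$, the proof uses only $\alpha(k+1)\le m(x_N)$. It covers every recursively feasible update with this property, including $\delta=0$.
\end{rem}

\section{Cost of decreasing OSVF and convergence of CMPC}\label{sec:cost}

\subsection{An integral condition}

Call $\omega:[0,\infty)\to[0,\infty)$ a \emph{modulus} if it is continuous and nondecreasing with $\omega(0)=0$. We add the following assumption.
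\begin{itemize}
\item[A3:] For a modulus $\omega$, the inputs in A2 can be chosen so that $l(f(x,\kappa(x)),\kappa(x))\le\omega(m(x))$ on $\Omega(\alpha_0)$.
\end{itemize}
Write $J_k$ for the optimal cost at time $k$, and $l_k$ for the stage cost actually incurred.

\begin{thm}[Sufficiency]\label{thm:suff}
Let $N\ge2$, and suppose that A1--A3 hold with
\begin{equation}\label{eq:dini}
\int_0^1\frac{\omega(r)}{r}\,dr<\infty .
\end{equation}
Then the origin is stable under CMPC, every run converges to it, and
\begin{equation}\label{eq:bound}
\sum_{k\ge0}l_k\le J_0+N\omega(\mu_0)+\frac{N}{\ln(1/\rho)}\int_0^{\mu_0}\frac{\omega(r)}r\,dr .
\end{equation}
\end{thm}
\begin{proof}
The candidate in Lemma~\ref{lem:feas} costs at most $J_k-l_k+\omega(\mu_k)$ if $s=N$, and at most $N\omega(\mu_k)$ if $s=1$. Since $J_k\ge l_k$, both cases give
\[
J_{k+1}\le J_k-l_k+N\omega(\rho^k\mu_0).
\]
For $k\ge1$, the quantity $\omega(\rho^k\mu_0)\ln(1/\rho)$ is at most the integral of $\omega(r)/r$ over $[\rho^k\mu_0,\rho^{k-1}\mu_0]$. Summing proves \eqref{eq:bound}. Convergence follows from $l_k\ge m(x(k))\ge c_1|x(k)|^2$.

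For $x(0)\in\Omega(\alpha_0)$, applying $\kappa$ for $N$ steps is feasible. As $N\ge2$,
\[
\mu_0\le m(x_1)\le J_0\le N\omega(m(x(0))).
\]
The right side of \eqref{eq:bound} thus tends to zero with $x(0)$, which proves stability.
\end{proof}

For a linear plant with quadratic cost and $\kappa(x)=Kx$, A3 holds with a linear $\omega$. The stability conclusions that \citet{Chen} draws for such plants are therefore correct.

\subsection{An illustrative example}

When decrease is expensive, it may be that no choice of the levels $\alpha(k)$ helps. Take the data \eqref{eq:data} and the two-state bilinear plant
\begin{equation}\label{eq:bilinear}
y^+=(\tfrac94-v)y,\qquad z^+=z/4+v+w .
\end{equation}

\begin{prop}
This problem satisfies A1--A2 with $\alpha_0=1/400$, and $\Omega(\alpha_0)\subset\{|z|\le2/5\}$. Let $N\ge2$. At each step, minimise $J$ plus an arbitrary terminal weight, subject to an arbitrary terminal set within $\{|z|\le2/5\}$. Both may vary with time. Every resulting infinite trajectory with $y(0)\ne0$ has $\limsup_k|x(k)|\ge1/4$.
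\end{prop}
\begin{proof}
We have $\frac9{16}y^2+\frac1{48}z^2\le m\le\frac{81}{16}y^2+\frac1{16}z^2$, so $|z|<2/5$ on $\Omega(\alpha_0)$. There the one-step minimiser has $|v|\le1/20$, and hence $m\ge4y^2+z^2/48$. The input $(\frac32,-\frac32-\frac z4)$ leads to $(3y/4,0)$, where $m\le3y^2$. This proves A2 with $\delta_0=1/48$.

Suppose that $|z(k)|<1/4$ for all large $k$. Each optimal plan is cheapest for its own terminal state, so Lemma~\ref{lem:kick} gives $z(k)/4+v(k)<1$. Thus $v(k)<17/16$ and $|y(k+1)|\ge\frac{19}{16}|y(k)|$. Since $y(k)$ never vanishes, it diverges.
\end{proof}

\subsection{Necessity of the integral condition}

One might expect any modulus to suffice, since the cost of decrease then vanishes at the origin. However, CMPC can accumulate small costs in the unexecuted part of its plan and later spend them on a large excursion.

\begin{thm}[Necessity]\label{thm:nec}
Let $N\ge2$, and let $\omega$ be a modulus with $\omega(r)\ge\sqrt r$ on $[0,1]$ that violates \eqref{eq:dini}. There are a linear plant on $\mathcal X=\mathbb R^3$, a compact nonconvex $\mathcal U\subset\mathbb R^4$, and constants $\alpha_0,\delta_0$ such that A1--A3 hold with $l=|x^+|^2+|u|^2$. Moreover, there is a feasible initial state from which, for every $\delta\in(0,\delta_0]$, CMPC has $|x(k)|\ge1$ infinitely often.
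\end{thm}

The function $\sqrt r$ itself satisfies \eqref{eq:dini}, so the lower bound on $\omega$ leaves moduli on both sides of the condition. For example, if $\omega(r)=(\ln(1/r))^{-\beta}$ near zero, convergence is guaranteed exactly when $\beta>1$.

\begin{proof}
Replacing $\omega$ by $\min\{\omega,1\}$, assume that $\omega\le1$. Put
\[
t_j=2^{-j},\qquad \phi(b)=\tfrac12\omega(b^2),\qquad a_j=\frac{\phi(t_{j+2N+4})}{2N}.
\]
Then $|b|/2\le\phi(b)\le1/2$ for $|b|\le1$. Divergence of the integral gives $\sum_ja_j=\infty$.

\emph{A reference trajectory.} Let $A=\operatorname{diag}(\frac12,2,\frac12)$, $\xi_0=e_1$ and $D_1=20$. For $j\ge1$, put $\sigma_j=1$ if $D_j\ge20$ and $\sigma_j=0$ otherwise, and define
\begin{equation}\label{eq:ref}
\xi_j=A\xi_{j-1}+\sigma_je_3,\quad L_j=|\xi_j|^2+\sigma_j,\quad D_{j+1}=D_j-L_j+a_j .
\end{equation}
Thus $\xi_j=(t_j,0,\zeta_j)$ with $0\le\zeta_j<2$.

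The sequence $D_j$ falls when $\sigma_j=1$, and otherwise rises by less than $1$. Over one index with $\sigma_j=1$ and the zeros that follow it, the $L_j$ sum to at most $1+\frac13+\frac{16}3<7$. Hence $13\le D_j\le21$. If only finitely many $\sigma_j$ equalled $1$, then $\sum L_j$ would be finite and $D_j$ would diverge. So $|\xi_j|\ge1$ infinitely often.

\emph{The plant.} Let $u=(d,c)\in\mathbb R^3\times\mathbb R$ and $x^+=Ax+d$. We specify an input by $d$ and its \emph{price} $|u|^2\ge|d|^2$, taking $c\ge0$. With $\eta_j=t_je_2/32$, let $\mathcal U$ be the closure of the following inputs:
\begin{itemize}
\item \emph{trims}: $d=be_2$ with $|b|\le1/2$, at price $\phi(b)$;
\item the \emph{kick}: $d=e_3$, at price $1$;
\item \emph{jump} $j$, for $j\ge1$: $d=\eta_j-A\xi_{j-1}$, at price $D_j$.
\end{itemize}
This set is compact and contains $0$. Points added by the closure have price at least $13$, and the first component of their $d$ is zero.

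We have $\frac12|Ax|^2\le m(x)\le|Ax|^2$. If $|Ax|\le1/4$, the zero input is one-step optimal: a trim saves at most $|b|/2\le\phi(b)$, and every other input costs at least $1$. Put $\alpha_0=(t_N/8)^2$. Then $\Omega(\alpha)=\{|Ax|^2\le\alpha\}$ for $\alpha\le\alpha_0$, and $m=|Ax|^2$ there.

On $\Omega(\alpha_0)$, choose the trim that cancels the second component of $Ax$. It gives $m(x^+)\le m(x)/4$, at a stage cost of at most $m(x)+\frac12\omega(m(x))\le\omega(m(x))$. Hence A1--A3 hold with $\delta_0=3/16$.

\emph{The closed loop.} Start at $x(0)=\xi_0\notin\Omega(\alpha_0)$. Writing $T=k+N$, we prove by induction that
\begin{equation}\label{eq:ind}
x(k)=\xi_k,\qquad t_T/16\le\sqrt{\alpha(k)}\le t_T/8 .
\end{equation}
This holds at $k=0$. Assume it at $k$. The \emph{nominal plan} follows $\xi_{k+1},\ldots,\xi_{T-1}$ and then uses jump $T$ to reach $\eta_T$. It is feasible, and by \eqref{eq:ref} its cost is
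\begin{equation}\label{eq:nom}
D_{k+1}+\sum_{k<i<T}a_i+|\eta_T|^2<D_{k+1}+\phi(t_{T+N+4})<22 .
\end{equation}
For the first inequality, the sum is below $\frac12\phi(t_{T+N+4})$, and $|\eta_T|^2<\frac14t_{T+N+4}\le\frac12\phi(t_{T+N+4})$.

Take any optimal plan, and label its inputs by their arrival times $k+1,\ldots,T$. By \eqref{eq:nom}, at most one input has price $13$ or more. Its terminal state $(p,y,z)$ satisfies
\[
|p|\le t_T/4,\qquad |y|\le t_T/16,\qquad |z|\le t_T/4 .
\]
Without a jump, $p=t_T$. With jump $j$ at time $i$, we have $p=t_T(1-2^{i-j})$. The plan must therefore use jump $j$ at time $j$, for some $k<j\le T$.

Let $\sigma_i'\in\{0,1\}$ indicate its kicks. Then
\[
z=\sum_{k<i\le T}\sigma_i'2^{i-T}-\sum_{k<i<j}\sigma_i2^{i-T}.
\]
This is an integer multiple of $2^{1-N}>t_T/4$, so it is zero. By uniqueness of finite binary expansions, the plan kicks exactly at the times $i<j$ with $\sigma_i=1$. Its remaining inputs are trims $b_i$. Its cost is therefore at least
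\[
D_{k+1}+\sum_{k<i<j}a_i+\sum_i\phi(b_i)+y^2,
\qquad y=\frac{4^{T-j}t_T}{32}+\sum_i2^{T-i}b_i .
\]
If $j<T$, then $|\sum_i2^{T-i}b_i|\ge t_T/16$. Some $|b_i|$ is then at least $t_{T+N+4}$, and the cost exceeds the nominal cost by \eqref{eq:nom}. Hence $j=T$. Now $y^2\ge|\eta_T|^2-\frac1{16}\sum|b_i|$, whereas the trims cost at least $\frac12\sum|b_i|$. All trims must vanish, so the nominal plan is the unique optimum.

As $N\ge2$, it follows that $x(k+1)=\xi_{k+1}$. Since $m(\xi_{k+1})\ge t_{k+1}^2/8>m(\eta_T)$, Step~3 selects $s=N$ and gives
\[
\sqrt{\alpha(k+1)}=\sqrt{4-\delta}\;t_{T+1}/16 .
\]
This proves \eqref{eq:ind} at $k+1$, and with it the theorem.
\end{proof}

\section{Linear quadratic system with a weak actuator}\label{sec:LQ}

The mechanism of Theorem~\ref{thm:main} also affects problems without constraints or nonlinearity. With $F$ as before, $y,z,v,w\in\mathbb R^2$ and $0<\varepsilon\le1$, take
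\begin{equation}\label{eq:LQ}
y^+=Fy+\varepsilon v,\qquad z^+=z/4+v+w,\qquad l=|x^+|^2+|u|^2 .
\end{equation}
Write this plant as $x^+=Ax+Bu$. Then $m(x)=x^TA^T(I+BB^T)^{-1}Ax$ and $\|B\|^2\le3$, so
\[
|x|^2/256\le m(x)\le4|x|^2 .
\]
The gain $K=-B^{-1}A$ sends every state to zero in one step, as in the first order example of \citet{Chen}. Thus A2 holds for any $\alpha_0$, with $c_1=\delta_0=1/256$ and $c_2=4$ independent of $\varepsilon$.

Initialise CMPC with $\alpha(0)=m(x(0))-\delta|x(0)|^2$. Define the \emph{overshoot} as the supremum of $|x(k)|/|x(0)|$ over $k$ and $x(0)\ne0$. For $N=1$ it is at most $32$, because $m$ decreases along each run.

\begin{thm}[Overshoot]\label{thm:LQ}
Fix $N\ge2$ and $\delta\in(0,1/256]$. There are $c,C>0$ such that, for all sufficiently small $\varepsilon$, the overshoot of CMPC on \eqref{eq:LQ} lies between $c/\varepsilon$ and $C/\varepsilon$. For the same $\varepsilon$, unmodified MPC is exponentially stable with overshoot at most $C$.
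\end{thm}
\begin{proof}
The gain of unmodified MPC is continuous in $\varepsilon\in[0,1]$. At $\varepsilon=0$ its closed loop is $y^+=Fy$, $z^+=az$, where $a^2\le1/15$ by comparison with the zero plan. A quadratic Lyapunov function for this loop works for all small $\varepsilon$, which proves the last claim.

Assumption A3 holds with $\omega(r)$ a constant multiple of $r/\varepsilon^2$. The upper bound for CMPC follows from \eqref{eq:bound}, since $J_0\le N\omega(m(x(0)))$ and $\mu_0\le m(x(0))$.

For the lower bound, take $x(0)=(\bar y,0)$ with $\bar y=F^{-N-1}e_2$, and let $\varepsilon\to0$. The form $m$ tends to $|Fy|^2+|z|^2/48$. By Lemma~\ref{lem:F},
\[
\lim\alpha(0)=|F\bar y|^2-\delta|\bar y|^2\ge\tfrac34|F\bar y|^2\ge\tfrac43>1=|F^{N+1}\bar y|^2 .
\]
So the zero plan is feasible at time $0$ for small $\varepsilon$. Comparison with it shows that the optimal inputs are bounded, and hence that $y_i\to F^i\bar y$. The same comparison then shows that all $z_i,v_i,w_i$ tend to zero. Thus $x(1)\to(F\bar y,0)$ and $\limsup\alpha(1)\le1$.

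At time $1$, let $R$ be the norm of the optimal input sequence. Then $Fy_N=F^{N+2}\bar y+o(1)+O(\varepsilon R)$, and $|F^{N+2}\bar y|=3/2$. The terminal constraint therefore forces $R\ge c'/\varepsilon$ for some $c'>0$. As $|x(2)|\ge|z_1|$, it remains to bound $|z_1|/R$ away from zero.

Put $p_i=v_i-w_i$, and let $1\le i\le N-1$. Adding $(t,-t/4)$ to $(w_{i-1},w_i)$ changes only the state $z_i$. Adding $(t,-Ft)$ to $(v_{i-1},v_i)$ and its negative to $(w_{i-1},w_i)$ changes only the state $y_i$. Optimality gives
\[
z_i+w_{i-1}=w_i/4,\qquad \varepsilon y_i+p_{i-1}=F^Tp_i .
\]
Suppose that $|z_1|/R\to0$ along a sequence of $\varepsilon\to0$. Divide the plan by $R$ and pass to a convergent subsequence, keeping the notation. The limit has an input sequence of norm one, all $y_i=0$, and $z_0=z_1=z_N=0$. Substituting $2w_i=z_{i+1}-z_i/4-p_i$ gives
\begin{equation}\label{eq:rec}
\tfrac{49}4z_i-z_{i-1}-z_{i+1}=(4F^T-I)(F^T)^{N-1-i}p_{N-1},\qquad 1\le i\le N-1 .
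\end{equation}
Define $\gamma_N=0$, $\gamma_{N-1}=1$ and $\gamma_{i-1}=\frac{49}4\gamma_i-\gamma_{i+1}$, so that $\gamma_{i-1}\ge11\gamma_i$. Multiply \eqref{eq:rec} by $\gamma_i$ and sum. The left sides cancel, leaving
\[
(4F^T-I)\,q(F^T)\,p_{N-1}=0,\qquad q(\lambda)=\sum_{i=1}^{N-1}\gamma_i\lambda^{N-1-i}.
\]
On $|\lambda|=1/2$, each term of $q$ has modulus more than five times that of the next, so $q(\lambda)\ne0$. The eigenvalues of $F$ have modulus $1/2$, so both matrix factors are invertible and $p_{N-1}=0$. Hence all $p_i$ vanish, and \eqref{eq:rec} shows that all $z_i$ vanish. Then all inputs vanish, contradicting their unit norm.
\end{proof}

\section{Conclusions}\label{sec:end}

The CLF property of OSVF, in the form A2, makes CMPC feasible and drives its terminal prediction to the origin. It guarantees convergence of the plant only at horizon one, where that prediction is the next state. At every longer horizon, the added constraint can destabilise an exponentially stable MPC. In linear quadratic problems it can cause arbitrarily large overshoot with the CLF constants fixed.

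A design with $N\ge2$ should therefore also check what the decrease costs. Condition \eqref{eq:dini} suffices, and it is exact among moduli $\omega(r)\ge\sqrt r$ when compact input sets are allowed. Alternatively, on $\Omega(\alpha_0)$ the decrease can be imposed on the first predicted state, as in \citet{Xue}, and then A2 is enough. Our necessity proof uses a nonconvex input set. Whether \eqref{eq:dini} can be weakened for smooth plants with convex input sets remains open.

\begin{thebibliography}{99}
\bibitem[Artstein(1983)]{Artstein} Artstein, Z. (1983). Stabilization with relaxed controls. \emph{Nonlinear Analysis}, 7, 1163--1173.

\bibitem[Bahari Kordabad et al.(2026)]{Kordabad} Bahari Kordabad, A., Majumdar, R., Soudjani, S., \& Taheri, A. (2026). Rethinking terminal conditions in model predictive control with Lean verification. arXiv:2612.39465.

\bibitem[Chen(2020)]{Chen} Chen, W.-H. (2020). Stability of finite horizon optimisation based control without terminal weight. arXiv:2011.14193.

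\bibitem[Chen and Yan(2025)]{ChenYan} Chen, W.-H., \& Yan, Y. (2025). New stability theory of model predictive control: modified stage cost approach. \emph{International Journal of Systems Science}.

\bibitem[Fagiano and Teel(2012)]{Fagiano} Fagiano, L., \& Teel, A. R. (2012). On generalized terminal state constraints for model predictive control. arXiv:1207.0788.

\bibitem[Fiedler and Trimpe(2022)]{Fiedler} Fiedler, C., \& Trimpe, S. (2022). Revisiting the derivation of stage costs in infinite horizon discrete-time optimal control. arXiv:2207.05373.

\bibitem[Grimm et al.(2004)]{Grimm04} Grimm, G., Messina, M. J., Tuna, S. E., \& Teel, A. R. (2004). Examples when nonlinear model predictive control is nonrobust. \emph{Automatica}, 40, 1729--1738.

\bibitem[Grimm et al.(2005)]{Grimm05} Grimm, G., Messina, M. J., Tuna, S. E., \& Teel, A. R. (2005). Model predictive control: for want of a local control Lyapunov function, all is not lost. \emph{IEEE Transactions on Automatic Control}, 50, 546--558.

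\bibitem[Gr\"une and Rantzer(2008)]{Grune} Gr\"une, L., \& Rantzer, A. (2008). On the infinite horizon performance of receding horizon controllers. \emph{IEEE Transactions on Automatic Control}, 53, 2100--2111.

\bibitem[Limon et al.(2005)]{Limon} Limon, D., Alamo, T., \& Camacho, E. F. (2005). Enlarging the domain of attraction of MPC controllers. \emph{Automatica}, 41, 629--635.

\bibitem[Mayne et al.(2000)]{Mayne} Mayne, D. Q., Rawlings, J. B., Rao, C. V., \& Scokaert, P. O. M. (2000). Constrained model predictive control: stability and optimality. \emph{Automatica}, 36, 789--814.

\bibitem[M\"uller and Worthmann(2017)]{Muller} M\"uller, M. A., \& Worthmann, K. (2017). Quadratic costs do not always work in MPC. \emph{Automatica}, 82, 269--277.

\bibitem[Sontag(1989)]{Sontag} Sontag, E. D. (1989). A `universal' construction of Artstein's theorem on nonlinear stabilization. \emph{Systems \& Control Letters}, 13, 117--123.

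\bibitem[Xue and Hiskens(2013)]{Xue} Xue, M., \& Hiskens, I. A. (2013). Alternative strategies for designing stabilizing model predictive controllers. \emph{IEEE Conference on Decision and Control}.
\end{thebibliography}

\end{document}
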